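# Quadratic Lower Bounds for Exact Optimization of the Assignment and 1-Tree Duals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often a Lagrangian dual must be evaluated by any method that sees, at each evaluation, only the minimizing column and its total cost. For the assignment problem of order $n$ with real costs, exact solution takes more than $n(n-1)/2$ evaluations in the worst case, even with randomization, and $n^2-n+1$ suffice. For integer costs at most $C$, where $n^{14}\le C\le n^{\sqrt n}$, an error below one takes $\Omega(n\log C/\log n)$ evaluations. Computing the Held–Karp bound exactly and deterministically, for $n$ cities with real distances, takes $\Theta(n^2)$ minimum 1-trees.

## 1. Introduction

Lagrangian relaxation of a combinatorial problem leads to the maximization of

$$w(\pi)=\min\{c_k+\pi\cdot v_k:\ k=1,\dots,K\},\qquad \pi\in E^n, \tag{1.1}$$

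where

$$c_k=a\cdot x_k. \tag{1.2}$$

Here $a$ is the cost vector of the original problem, $x_k$ is the incidence vector of a solution of the relaxed problem, and $v_k$ measures its violation of the relaxed constraints. Evaluating $w$ generates one *column*: a minimizing index $k$ with its cost $c_k$.

Held, Wolfe and Crowder [11] maximized such functions for assignment and traveling-salesman problems by subgradient steps. Their schedule spends about $4n$ evaluations at the outset and a fixed number on each later halving of the step size. They often obtained exact solutions, and left open how efficient exact solution from generated columns could be. Some $n+1$ columns always prove optimality, so one might hope that a better rule for choosing the points $\pi$ would finish in $O(n)$ evaluations.

We show that no rule does. For real data, the worst-case number of evaluations is of the order of the number of *costs*, although there are only $n$ multipliers. Table 1 gives the results. They cover subgradient, Dantzig–Wolfe, Boxstep, bundle and cutting-plane methods alike, provided each column is charged as a whole. Methods that inspect individual entries of $a$ are not covered.

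**Table 1.** Worst-case numbers of evaluations.

| Problem | Lower bound | Applies to | Upper bound |
|---|---|---|---|
| Assignment, exact | $>n(n-1)/2$ | randomized methods | $n^2-n+1$ |
| $m\ge n$ jobs, $n$ men with quotas, exact | $>m(n-1)-\binom n2$ | randomized methods | $m(n-1)+1$ |
| Assignment, integer costs in $[0,C]$, error $<1$, $n^{14}\le C\le n^{\sqrt n}$ | $\Omega(n\log C/\log n)$ | randomized methods | $O(n\log C)$, known [14] |
| Held–Karp bound, exact | $\Omega(n^2)$ | deterministic methods | $\binom n2$ |

The classical results of this kind are those of Nemirovski and Yudin [14]; see also [2]. They show that order $n\log(1/\epsilon)$ evaluations are needed for general concave functions. We borrow their idea of nested scales. Their examples are not assignment duals, whose slopes are small integers and whose $n^n$ pieces depend on only $n^2$ numbers.

Lower bounds for price-directed decomposition were proved by Grigoriadis and Khachiyan [9] and by Klein and Young [13]. These concern approximate solutions and do not exceed the order of the number of multipliers. The subgradient lower bound of Chakrabarty, Lee, Sidford and Wong [3] for submodular minimization is also linear. Diakonikolas and Kornowski [5] recently treated approximate packing and covering with a matrix-vector oracle.

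The assignment dual also arises in the study of markets. Paes Leme and Wong [15] compute equilibrium prices for gross substitutes from $\tilde O(n)$ aggregate demands, where the notation hides the length of the data. Goldberg, Lock and Marmolejo-Cossío [7] bound the number of demand queries needed to learn all the data. We know of no earlier superlinear lower bound for maximizing either of the two duals considered here.

Section 2 defines the methods and gives the upper bounds. Section 3 contains the main theorem, on the assignment problem. Section 4 treats integer costs of limited length, and Section 5 the traveling-salesman problem. The last section says what remains open.

## 2. Column-generating methods

A *method* knows the vectors $x_k,v_k$ and an interval containing the entries of $a$. It learns about $a$ only through *evaluations*: it names any $\pi$, and is told a minimizing index $k$ in (1.1) and the number $c_k$. It thus sees the value, a subgradient, and the whole assignment or 1-tree. Ties are settled by a fixed ordering of the men or of the edges. All other computation is free.

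Unless we say otherwise, the interval is $[0,1]$. In our problems all the $x_k$ have the same number of ones. A known increasing affine change of the costs therefore makes no difference, and we may construct examples in any convenient interval.

We suppose $w$ bounded above. By linear programming duality,

$$w^*=\max w=\min\Big\{\sum c_ky_k:\ y\ge0,\ \sum y_k=1,\ \sum y_kv_k=0\Big\}. \tag{2.1}$$

The upper bounds come from Kelley's method [12], strengthened by including every column whose cost can be inferred from (1.2).

**Theorem 2.1.** *Let $d$ be the dimension of the span of the $x_k$. A deterministic method finds $w^*$, a maximizer of $w$, and an optimal $y$ in (2.1) with at most $d$ evaluations.*

**Proof.** The program $\max\{z: z-\pi\cdot v_k\le c_k\}$ has a fixed matrix and a bounded right-hand side. By Cramer's rule there is a box, independent of $a$, whose interior contains a maximizer of $w$.

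Make one arbitrary evaluation. At each later stage let $F$ be the span of the incidence vectors returned so far. Then $c_k$ is known whenever $x_k\in F$, and so is the function
$$u(\pi)=\min\{c_k+\pi\cdot v_k: x_k\in F\}\ \ge\ w(\pi).$$
If $\dim F=d$, then $u=w$ and we are done. Otherwise evaluate $w$ at a maximizer $\pi$ of $u$ over the box. Either $\dim F$ increases, or $w(\pi)=u(\pi)\ge w^*$ and we stop.

In the latter case the interior maximizer of $w$ maximizes $u$ over the box, and hence everywhere. Thus $\max u=w^*$, and duality applied to $u$ supplies $y$. ∎

## 3. The assignment problem

Let there be $n\ge2$ men and $m\ge n$ jobs. Man $i$ is to do $b_i\ge1$ jobs, where the $b_i$ are integers with sum $m$. The ordinary assignment problem is the case $m=n$. Job $r$ has the cost vector $a_r=(a_{1r},\dots,a_{nr})$, and

$$w(\pi)=\sum_i b_i\pi_i+\sum_r\min_i\,[a_{ir}-\pi_i]. \tag{3.1}$$

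An *assignment* is any map $A$ from jobs to men. It has cost $c(A)=\sum_r a_{A(r)r}$, and is *feasible* if it meets the quotas. An evaluation returns the assignment attaining the minima in (3.1), together with its cost.

The transportation polytope is integral, so $w^*$ is the least cost of a feasible assignment, and every fractional optimum decomposes into optimal assignments. Here $d=m(n-1)+1$. By Theorem 2.1, that many evaluations give the optimal value, optimal prices and an optimal assignment.

**Theorem 3.1.** *Let $N=m(n-1)-\binom n2$ and $\epsilon>0$. There is a finite set of cost matrices with entries in $[0,1]$, each having a unique optimal assignment, such that the following hold for a matrix drawn uniformly from the set.*

*(a) Any randomized method making at most $N$ evaluations names a maximizer of $w$ with probability at most $\epsilon$, and names $w^*$ with probability at most $\epsilon$.*

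*(b) Any randomized method that always returns an optimal assignment, on every matrix with entries in $[0,1]$, stops within $N$ evaluations with probability at most $\epsilon$.*

The upper and lower bounds are within a factor of two when $m=n$. Their ratio tends to one as $m/n\to\infty$.

In our matrices the jobs after job $r$ form a tight cluster, from which job $r$ stands apart. Prices can divide the jobs $r,\dots,m$ between two men only if they match the difference of those men's average costs very closely. These averages have to be learned one dimension at a time, for each $r$ in turn. For two men this resembles the worst case of Michelot's simplex projection algorithm, which removes one outlier per iteration; see [4].

### The example

Let $Q$ be a large integer. Constants in $O(\cdot)$ depend only on $m$ and $n$. Put
$$m_r=m-r+1,\qquad Q_r=Q^{3m_r}\qquad(r=1,\dots,m+1).$$
Fix a feasible assignment $A^*$ giving the last $n$ jobs to different men, and let $e_i$ be the $i$th unit vector.

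Choose independent vectors $Y_1,\dots,Y_m$. The first is uniform on $\{1,\dots,Q_1\}^n$, and for $r\ge2$,
$$Y_r\ \text{ is uniform on }\ \{1,\dots,Q_r\}^n+2Q_r\,e_{A^*(r-1)}.$$
Thus $Y=(Y_1,\dots,Y_m)$ is uniform on the integer points of a box. With $Y_{m+1}=0$, define

$$X_r=Y_1+\dots+Y_r,\qquad a_r=X_r-m_{r+1}Y_{r+1}=m_rX_r-m_{r+1}X_{r+1}. \tag{3.2}$$

Then $X_r$ is the average of $a_r,\dots,a_m$, and

$$a_p=X_r+O(Q_{r+1})\qquad\text{for }p\ge r. \tag{3.3}$$

All matrices used below have entries $O(Q_1)$, so one affine change puts them all in $[0,1]$.

The assignment $A^*$ is the unique optimum. To see this, let a feasible $A$ first differ from it at job $r$. Then $r<m$ and $\sum_{p\ge r}(e_{A(p)}-e_{A^*(p)})=0$. Since $a_r=X_{r+1}-m_rY_{r+1}$, relation (3.3) gives
$$c(A)-c(A^*)=m_r(e_{A^*(r)}-e_{A(r)})\cdot Y_{r+1}+O(Q_{r+2})\ \ge\ Q_{r+1}-O(Q_{r+2})>0 .$$

By (3.2), the cost of any assignment is $c(A)=\sum_r f_r(A)\cdot X_r$, where

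$$f_1(A)=m\,e_{A(1)},\qquad f_r(A)=m_r\,(e_{A(r)}-e_{A(r-1)})\quad(r\ge2). \tag{3.4}$$

Write $f(A)=(f_1(A),\dots,f_m(A))$. For a subspace $F$ of $(E^n)^m$ define
$$G_r(F)=\{f_r+\dots+f_m:\ f\in F,\ f_1=\dots=f_{r-1}=0\},$$
$$H_r(F)=\{f_r:\ f\in F,\ f_1=\dots=f_{r-1}=0\}.$$
Both spaces increase with $F$, and

$$G_1(F)\supseteq\dots\supseteq G_m(F),\qquad \sum_r\dim H_r(F)=\dim F. \tag{3.5}$$

### What a method can learn

By conditioning on its random choices, we may suppose the method deterministic. By stopping it or adding idle evaluations, we may suppose that it makes exactly $N$ evaluations, at $\pi^1,\dots,\pi^N$, and then names a vector $\pi^{N+1}$ and a number $\omega$. Let $A^j$ be the assignment returned at $\pi^j$. Let $F^j$ be the span of $f(A^1),\dots,f(A^j)$, with $F^0=0$.

**Lemma 3.2.** *With probability $1-O(1/Q)$, both of the following hold.*

*(i) For all $j\le N+1$, all $r$, and all $g=e_i-e_{i'}$ outside $G_r(F^{j-1})$,*
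$$|g\cdot(X_r-\pi^j)|>Q_r/Q.$$

*(ii) If $f(A^*)\notin F^N$, then $\omega\ne w^*$.*

**Proof.** Fix $j,r,g$ and a sequence of $j-1$ assignments whose vectors $f(A)$ span a space $F$ with $g\notin G_r(F)$. There are $O(1)$ such choices. It suffices to bound the probability that the method receives this sequence and the inequality fails.

The rational subspace
$$\{(f_1,\dots,f_{r-1},f_r+\dots+f_m):f\in F\}$$
does not contain $(0,\dots,0,g)$. Hence some integer vector $(h_1,\dots,h_r)$ is orthogonal to it and has $g\cdot h_r\ne0$. Add $h_p$ to $X_p$ for $p<r$, and add $h_r$ to $X_p$ for $p\ge r$. The costs of the fixed assignments do not change. In terms of $Y$, this is translation by an integer vector $D=O(1)$ with $D_p=0$ for $p>r$.

Divide the box into progressions $Y+\mathbb ZD$. Each has a first point, for which $Y-D$ lies outside the box. First points form a fraction $O(1/Q_r)$ of the box, because $Q_p\ge Q_r$ for $p\le r$.

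Within one progression, all points that produce the fixed sequence also produce the same costs, and hence the same $\pi^j$. Since $g\cdot X_r$ takes distinct integer values along the progression, at most $2Q_r/Q+1$ of these points violate the inequality. The probability is therefore $O(1/Q)$.

For (ii), fix a sequence of $N$ assignments whose span omits $f(A^*)$. Choose an integer translation that preserves their costs and changes $c(A^*)$. Each progression contains at most one point that produces this sequence and has $\omega=c(A^*)$. The probability is $O(1/Q_m)$. ∎

From now on suppose that (i) and (ii) hold and that $Q$ is sufficiently large.

**Lemma 3.3.** *For $1\le j\le N$,*

$$f_p\in G_{p-1}(F^{j-1})\qquad\text{for all } f\in F^j,\ p\ge2. \tag{3.6}$$

*Consequently $\sum_r\dim G_r(F^j)\le j$.*

**Proof.** Suppose $g=e_{A^j(p)}-e_{A^j(p-1)}$ is nonzero. Each job goes to its cheapest man, so
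$$g\cdot(a_p-\pi^j)\le0\le g\cdot(a_{p-1}-\pi^j).$$
By (3.3), $|g\cdot(X_{p-1}-\pi^j)|=O(Q_p)\le Q_{p-1}/Q$. Thus (i) gives $g\in G_{p-1}(F^{j-1})$. This proves (3.6) for $f(A^j)$. The same argument applies to the earlier assignments, and linearity gives (3.6) in general.

We next show by induction on $j$ that $G_r(F^j)\subseteq H_r(F^j)$. This is clear for $j=0$. Let $f\in F^j$ have $f_1=\dots=f_{r-1}=0$. Then $f_r\in H_r(F^j)$ by definition, while for $p>r$,
$$f_p\in G_{p-1}(F^{j-1})\subseteq G_r(F^{j-1})\subseteq H_r(F^{j-1})\subseteq H_r(F^j).$$
Hence $f_r+\dots+f_m\in H_r(F^j)$. The bound now follows from (3.5). ∎

**Proof of Theorem 3.1.** Write $G_r=G_r(F^N)$. For fixed $r$, the vectors $e_{A^*(p)}-e_{A^*(r)}$ with $p>r$ span a space of dimension $\min(n-1,m-r)$. These dimensions add up to $N$. In addition, $G_1$ contains $\sum_pf_p(A^1)$, whose coordinates have nonzero sum. Lemma 3.3 therefore gives $r<p$ such that

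$$g=e_{A^*(p)}-e_{A^*(r)}\notin G_r. \tag{3.7}$$

If $\pi^{N+1}$ maximized $w$, then $A^*$ would attain the minima in (3.1) there. We would have
$$g\cdot(a_p-\pi^{N+1})\le0\le g\cdot(a_r-\pi^{N+1}),$$
and so $|g\cdot(X_r-\pi^{N+1})|=O(Q_{r+1})$. This contradicts (i).

If $f(A^*)$ belonged to $F^N$, then (3.6) would put $e_{A^*(q)}-e_{A^*(q-1)}$ in $G_r$ for every $q>r$. Summing over $r<q\le p$ would contradict (3.7). Thus $\omega\ne w^*$ by (ii). This proves (a).

For (b), choose $h$ orthogonal to $G_r$ with $g\cdot h=1$. Only finitely many spaces $G_r$ can occur, so we may take $h=O(1)$. Put $t=Q_r/Q^2$ and add $th$ to each $X_q$ with $q>r$. The resulting matrix $a'$ has
$$a'_q=a_q\ \ (q<r),\qquad a'_r=a_r-m_{r+1}th,\qquad a'_q=a_q+th\ \ (q>r).$$

We claim that the method receives the same $N$ answers on $a'$. By (3.6), each $c(A^j)$ is unchanged. Consider the comparison of men $i,i'$ for a job $q\ge r$ at $\pi^j$. If $e_i-e_{i'}\in G_r$, their cost difference is unchanged. Otherwise, (i) shows that the comparison is decided by the sign of $(e_i-e_{i'})\cdot(X_r-\pi^j)$ for both matrices, since $a_q$ and $a'_q$ both equal $X_r+O(Q_r/Q^2)$. This proves the claim.

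For $a'$, however, exchanging the men of jobs $r$ and $p$ in $A^*$ changes the cost by
$$g\cdot(a'_r-a'_p)=-m_rt+O(Q_{r+1})<0.$$
A correct method that had stopped would return $A^*$ on $a$, and hence also on $a'$, where it is not optimal. This proves (b). ∎

When $m=n$, uniqueness of the optimal assignment makes the set of optimal prices full-dimensional [11, Theorem 3.1]. A single evaluation in its interior would prove optimality. The quadratic cost lies entirely in finding that set.

## 4. The assignment problem with bounded integer costs

The preceding example uses long numbers. A related construction shows how the work grows with their length.

**Theorem 4.1.** *Let $n\ge16$, and let $L$ be an integer with $1\le L\le\sqrt n/4$. There is a distribution on assignment problems of order $n$, with integer costs in $[0,n^{14L}]$, on which any randomized method making at most $nL/10-1$ evaluations finds a $\pi$ with $w(\pi)>w^*-1$ with probability at most $1/n$.*

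For costs in $[0,C]$, some maximizer lies in $[0,C]^n$, and the center-of-gravity method reaches this accuracy in $O(n\log(nC))$ evaluations [14]. The theorem is thus sharp to within a factor $O(\log n)$.

### The example

Choose a prime $q$ with $\sqrt n\le q\le2\sqrt n$. Give the men distinct labels $(\sigma_i,\tau_i)\in\mathbb F_q^2$, and set $\beta_p(i)=\tau_i-p\sigma_i$ for $p=1,\dots,L$. Two different men have the same $\beta_p$ for at most one $p$.

There are $q$ jobs $(p,\beta)$, $\beta\in\mathbb F_q$, at each *level* $p=1,\dots,L$. The remaining jobs form the *core*, which comes after level $L$. Thus $n_p=n-pq\ge n/2$ jobs come after level $p$. Call $(p,\beta_p(i))$ man $i$'s *own job* at level $p$.

Put
$$Q=(n+1)^{11},\qquad B=24nQ,\qquad \Delta_p=4B^{L-p}\quad(0\le p\le L).$$
Choose $nL$ independent *digits* $\xi_p(i)$ uniformly from $\{Q+1,\dots,2Q\}$, and define
$$X_0(i)=3Q\Delta_1,\qquad X_p(i)=X_{p-1}(i)-\Delta_p\xi_p(i).$$
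Man $i$ has cost

- $X_{p-1}(i)+n_p\Delta_p\xi_p(i)$ for his own job at level $p$;
- $X_{p-1}(i)$ for the other jobs at level $p$;
- $X_L(i)$ for each core job.

Backward induction shows that his costs for the jobs after level $p$ add up to $n_pX_p(i)$. For a job $r$ at level $p$ we also have

$$0\le X_{p-1}(i)-X_L(i)\le3Q\Delta_p,\qquad 0\le a_{ir}-X_L(i)\le3nQ\Delta_p=\Delta_{p-1}/8. \tag{4.1}$$

All costs lie in $[0,B^L]$, and $B\le n^{14}$.

Consider an evaluation at $\pi$. Put $y_i=X_L(i)-\pi_i$, and let $s$ be the man who receives the core, so that $y_s=\min_i y_i$. For $i\ne s$, let $\ell(i)$ be the largest $p\in\{1,\dots,L\}$ with $y_i-y_s<\Delta_p/4$, or $0$ if there is none. Let $\ell$ be the largest $\ell(i)$, attained at $s'\neq s$. Call $i\ne s$ *exceptional* if $\ell(i)<L$ and he receives his own job at level $\ell(i)+1$.

**Lemma 4.2.** *(i) Given $\pi$ and $\ell(i)$, the first $\ell(i)$ digits of either of the men $i,s$ determine those of the other.*

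*(ii) If $i\ne s$ receives a job at level $p$, then $\ell(i)\ge p-1$.*

*(iii) At most two men are exceptional.*

**Proof.** (i) Let $p=\ell(i)\ge1$. The number $X_p(i)-X_p(s)$ is a multiple of $\Delta_p$. By (4.1) it is within $3\Delta_p/8$ of $\pi_i-\pi_s$, so $\pi$ determines it. Since $2Q<B$, a man's $X_p$ determines his first $p$ digits.

(ii) If $i$ receives job $r$, then (4.1) gives
$$y_i\le a_{ir}-\pi_i\le a_{sr}-\pi_s\le y_s+\Delta_{p-1}/8.$$

(iii) Let an exceptional man receive his own job at level $p$. Since $n_p\ge8$, his modified cost for it is at least $y_s+8Q\Delta_p$. Any man $j$ with $y_j-y_s<\Delta_p/4$ who did not own this job would have modified cost below $y_s+4Q\Delta_p$, and would be preferred.

Hence $s$ owns the job, and so does $s'$ if $p\le\ell$. Either $p=\ell+1$, or $p$ is a level at which $\beta_p(s)=\beta_p(s')$, and there is at most one such level. Only two jobs are therefore possible. ∎

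**Proof of Theorem 4.1.** Fix the method's random choices. Count its final point as one more evaluation, and pad the run so that there are $M=\lfloor nL/10\rfloor$ in all. We show that a successful run gives an unusually short description of the digits.

A decoder simulates the method, keeping a known initial segment of each man's digits. For each evaluation it is given a *record* containing:

- $s$, $s'$ and $\ell$;
- the pairs $(i,\ell(i))$ for the exceptional men;
- a list of the pairs $(i,\ell(i))$ for those $i\ne s,s'$ of whom fewer than $\ell(i)$ digits are known.

It can also *read* digits from a separate tape. It proceeds in three steps.

1. Of $s$ and $s'$, take the one with more known digits, breaking ties in a fixed way. Read his missing digits through level $\ell$. *Deduce* those of the other by Lemma 4.2(i).
2. For each listed man $i$, deduce his missing digits through level $\ell(i)$.
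3. Read digit $\ell+1$ of $s$, and digit $\ell(i)+1$ of each exceptional $i$, if these exist and are still missing.

Let $p=\min(\ell+1,L)$. By Lemma 4.2(ii), each job through level $p$ goes to a man whose cost for it can now be computed. The decoder finds him by comparing all such men. All later jobs go to $s$, at the known total cost $n_pX_p(s)$. The decoder therefore reproduces the answer and can continue the simulation.

Let $\phi$ be the total number of digits deduced. Step 1 reads no more digits than it deduces, and Step 3 reads at most three. At most $2\phi+3M$ digits are thus known at the end.

Each listed pair yields a deduced digit. With placeholders and end marks, all the records fit into $8M+2\phi$ symbols from $\{0,\dots,n\}$. Together with the $nL-\phi$ digits not deduced, they determine the instance. Hence
$$\Pr[\phi\ge M]\le\sum_{\phi\ge M}(n+1)^{8M+2\phi}Q^{-\phi}\le\sum_{\phi\ge1}(n+1)^{-\phi}=\frac1n .$$

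Finally, let $A^*$ be an optimal permutation. At the last point,
$$w^*-w(\pi)=\sum_r\Big(a_{A^*(r)r}-\pi_{A^*(r)}-\min_i[a_{ir}-\pi_i]\Big).$$
If this is below $1=\Delta_L/4$, then every man to whom $A^*$ gives a core job has $y_i-y_s<\Delta_L/4$. There are at least $n/2$ such men, and the decoder knows all their digits. Thus $2\phi+3M\ge nL/2\ge5M$, and so $\phi\ge M$. ∎

## 5. The traveling-salesman problem

Now let the $x_k$ be the 1-trees of the complete graph on $\nu$ cities, and let $(v_k)_i$ be the degree of city $i$ minus two. Then $w^*$ is the Held–Karp bound [10].

**Theorem 5.1.** *Let $\nu\ge72$. Any deterministic method that computes the Held–Karp bound exactly for all real distances in $[\frac12,1]$ makes more than $\lfloor\nu/6\rfloor^2/75$ evaluations on some instance.*

These distances satisfy the triangle inequality. By Theorem 2.1, $\binom\nu2$ evaluations suffice.

Every city now has a price, so the argument of Section 3 does not apply directly. We use instead the fact that a minimum 1-tree is found by sorting. Regard an assignment matrix $a$ of order $n$ as a vector, and allow two kinds of question:

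- a *measurement* returns $x\cdot a$, for any real $x$;
- a *comparison* returns the sign of $\varphi\cdot a-\theta$, for any real $\theta$ and any $\varphi$ with at most two nonzero entries.

**Lemma 5.2.** *Let $n\ge12$. A deterministic procedure that asks a bounded number of questions, and finds the optimal assignment cost for every $a\in[0,1]^{n\times n}$, makes more than $n^2/75$ measurements on some matrix. This holds however large the bound on the number of comparisons.*

Perturbing the data orthogonally to all measurements is the device of Graur, Pollner, Ramaswamy and Weinberg [8]. Small perturbations were used against sparse comparisons by Erickson [6]. The step needed here is to charge the effect of the comparisons to the measurements.

**Proof.** Suppose that at most $n^2/75$ measurements are ever made. For a set $\Gamma$ of cells, let $Z(\Gamma)$ be the space of matrices supported on $\Gamma$ with zero row and column sums. A matrix is orthogonal to $Z(\Gamma)$ exactly when it has the form $\alpha_i+\beta_r$ on $\Gamma$.

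An adversary maintains a matrix $a$, a set $\Gamma$, and the span $F$ of the vectors measured, so that

$$a_{ir}\ge\pi_i+\rho_r\ \text{ for some }\pi,\rho,\text{ with equality exactly on }\Gamma, \tag{5.1}$$

$$F\cap Z(\Gamma)=0. \tag{5.2}$$

Initially all entries are $\frac12$, and $\Gamma$ contains every cell.

The adversary changes $a$ only by *moves* $a\mapsto a+tD$ with $D\perp F$. It takes $t>0$ small enough to preserve $0<a_{ir}<1$, the strict inequalities in (5.1), and all strict answers already given.

Any cell $e$ can be *deleted* from $\Gamma$. Let $\mathbf 1_e$ be its indicator. By (5.2) there is a $D\perp F$ with $D-\mathbf 1_e\perp Z(\Gamma)$, and a move along $D$ establishes (5.1) for $\Gamma\setminus\{e\}$.

*Answering questions.* A question whose vector lies in $F$ is answered truthfully, and no move changes the answer. Other questions are handled as follows.

- **Comparison.** If $\varphi=f+\zeta$ with $f\in F$ and $\zeta\in Z(\Gamma)$, then $\zeta\neq0$, so $\zeta$ has at least four nonzero entries. Delete a cell on which $\zeta$ is nonzero and $\varphi$ is zero. The decomposition was unique by (5.2), so in every case we now have $\varphi\notin F+Z(\Gamma)$. A move orthogonal to $F+Z(\Gamma)$ makes $\varphi\cdot a\ne\theta$ and preserves (5.1). Give the resulting strict answer.
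- **Measurement.** If $x=f+\zeta$ as above, delete a cell on which $\zeta$ is nonzero. In every case we now have $x\notin F+Z(\Gamma)$. Report $x\cdot a$ and add $x$ to $F$. This preserves (5.2).

Call these deletions *charged*, and let $e_1,\dots,e_\kappa$ be their cells, in order.

*Counting charged deletions.* Associate with the $j$th deletion the vector $u_j=\zeta-\varphi$ for a comparison, or $u_j=\zeta$ for a measurement. Once the question is answered, $u_j\in F$. Moreover, $u_j$ is nonzero at $e_j$. It is nonzero at no more than two of $e_1,\dots,e_{j-1}$, because $\zeta$ vanishes on cells deleted earlier.

Color the indices successively with three colors, giving $j$ a color different from those of these earlier indices. In each color class, the vectors $u_j$ restricted to the cells of that class form a nonsingular triangular matrix. Thus, at all times,
$$\kappa\le3\dim F\le n^2/25.$$

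*Keeping two optimal assignments.* Initially call all rows and columns active. Whenever an active row or column has suffered at least $n/4$ charged deletions, choose a cell of $\Gamma$ in it within the active submatrix. Delete, without charge, all other cells of $\Gamma$ in that cell's row and column, and make both inactive.

This happens at most $2\kappa/(n/4)\le8n/25$ times. The active submatrix therefore has order $n'\ge17n/25$. Each of its lines misses at most $n/4+1<n'$ cells, so the required cell always exists.

At the end, every active line contains more than $n'-n/4\ge n'/2+1$ cells of $\Gamma$ in the active submatrix. Hall's theorem gives a perfect matching there, and a second one after the first is removed. Adding the cells chosen for the inactive lines gives two different permutation matrices $x,x'$ supported on $\Gamma$.

Both are optimal by (5.1). Their difference is a nonzero member of $Z(\Gamma)$, so by (5.2) one of them, say $x$, is not in $F$. A final move with $D\cdot x<0$ lowers the optimal cost and preserves every answer. The procedure is wrong on one of the two matrices. ∎

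**Proof of Theorem 5.1.** Let $n=\lfloor\nu/6\rfloor$. Divide the cities into $2n$ paths of at least three cities each, one for every man and one for every job. Call the ends of each path its head and its tail. Assign weights as follows:

- $a_{ir}$ between the heads of man $i$ and job $r$;
- $0$ on path edges, and between the tail of any man and the tail of any job;
- a large number $W$ on all other edges.

By (2.1), $w^*$ is the least weight of a convex combination of 1-trees in which every degree is two. These combinations form a fixed polytope containing all tours. Every permutation extends, through tail edges, to a tour of the same cost. Hence, for $W$ large enough in terms of $\nu$ alone, an optimal vertex of the polytope uses no edge of weight $W$.

At such a vertex, the degree equations of the interior cities force every path edge to have value one. The values between heads then form a doubly stochastic matrix. Therefore $w^*$ equals the optimal assignment cost. Replacing each weight $c$ by $\frac12+c/(2W)$ puts the distances in $[\frac12,1]$.

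The minimum 1-tree at any $\pi$ is determined by the order of the modified edge weights. Comparing two of these involves at most two entries of $a$, and the weight of the 1-tree is obtained by one measurement. Lemma 5.2 completes the proof. ∎

## 6. Conclusions

The iteration counts reported in [11] cannot be turned into worst-case guarantees by any choice of steps or directions. With real costs, exact solution of the assignment dual needs quadratically many evaluations. With integer costs at most $C$, Theorem 4.1 shows that a guarantee of error below one in $O(n)+z\log C$ evaluations requires $z=\Omega(n/\log n)$.

The results also measure what is lost by adding up the costs in a column. Suppose an evaluation reported each job's cost separately. Then $n$ evaluations would reveal the whole matrix, by making each man in turn the cheapest for all jobs. Likewise, $\nu-1$ stars would reveal all distances. Disaggregation, familiar from multicut methods [1], thus saves a factor of order at least $n$ in evaluations for exact assignment, against every aggregated method.

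Three gaps remain: the factor of two in Section 3 when $m=n$, the factor $\log n$ in Section 4, and the power of randomization for the Held–Karp bound.
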